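\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\s}{\mathbf S}
\newcommand{\level}{\mathcal Q}
\newcommand{\okd}{\mathcal O(k^{-2})}
\newcommand{\eqdef}{\stackrel{\text{def}}{=}}

\title{Sketchy Newton Meets Polyak--\L{}ojasiewicz:\\ A Short Proof of Global $\okd$ Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Hanzely's global $\okd$ rate for the Sketchy Global Newton method (SGN), with the original assumptions and constants. The proof follows one scalar, the length $r$ of the damped Newton step that would be taken without sketching. It rests on two facts: i) a sketched step decreases the function, in expectation, by a multiple of $r^2$ plus a multiple of $r^3$, and ii) the current suboptimality is at most a multiple of $r^2$.

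The argument needs no cubic subproblem, no virtual iterate and no division into phases. The same two facts show that SGN converges globally at a linear rate, with no further assumption.
\end{abstract}

\section{Introduction}

The Newton method needs a safeguard to converge from a distant starting point. \citet{NP} showed that cubic regularization is such a safeguard, with the global rate $\okd$ on convex problems. \citet{AICN} measured the cubic term in the local Hessian norm, which turns the regularization into an explicit stepsize.

In high dimension, it is cheaper to restrict each step to a random subspace \citep{RSN,SSCN}. \citet{SGN} combined this restriction with the explicit stepsize. The main theorem of that paper (Theorem~2 there) states that the resulting method, SGN (Algorithm~\ref{alg:sgn}), keeps the $\okd$ rate. We give a simpler proof of this theorem.

\begin{algorithm}[h]
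\caption{SGN: Sketchy Global Newton \citep{SGN}}\label{alg:sgn}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0\in\R^d$, sketch distribution $\mathcal D$, positive constant $L_{\rm alg}\ge L_{\rm semi}$
\For{$k=0,1,2,\dots$}
\State Draw a matrix $\s_k\sim\mathcal D$ with $d$ rows
\State $v^k=\s_k\big(\s_k^\top\nabla^2f(x^k)\s_k\big)^\dagger\s_k^\top\nabla f(x^k)$ \ and \ $\ell_k=\langle\nabla f(x^k),v^k\rangle^{1/2}$
\State $x^{k+1}=x^k-\alpha_kv^k$, \ where \ $\alpha_k=2\big/\big(1+\sqrt{1+2L_{\rm alg}\ell_k}\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Earlier analyses}

The proof of \citet{SGN} follows the theory of cubic regularization. It identifies the update with the minimizer of a cubic model over the subspace. It then evaluates the model at the random projection of an arbitrary vector and estimates three moments of that projection. The result compares the next iterate with an arbitrary virtual point $y$. Finally, it sets $y=\eta_kx^*+(1-\eta_k)x^k$ and tunes the coefficients $\eta_k$ together with a sequence of weights, as in \citet{SSCN}.

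The closest later work we know is \citet{Weak}, which studies the same stepsize for weak learners. It replaces the projection moments by the cosine between the restricted and the full Newton directions. It still passes through the cubic model and the virtual point, and it treats the resulting recursion in two phases.

We instead use the pattern of \citet{Polyak} for gradient descent: bound the decrease from below and the suboptimality from above by the same quantity. \citet{KSJ} and \citet{RSN} do this for fixed stepsizes, using the Newton decrement $\lambda$, and obtain linear rates. Our observation is that $\lambda$ can be replaced by the damped step length $r$, which is only of order $\sqrt\lambda$ when $\lambda$ is large. This stronger inequality gives the $\okd$ bound directly.

\begin{table}[t]
\centering\small
\caption{Ingredients of the $\okd$ analyses. Numbers refer to the arXiv versions.}\label{tab:proofs}
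\begin{tabular}{lccc}
\toprule
 & \citet{SGN} & \citet{Weak} & This work\\
\midrule
Update minimizes a cubic model & Theorem 1 & Theorem 3.2 & not used\\
Higher moments of projections & Lemma 3 & not used & not used\\
Comparison with a virtual point & Lemma 5 & Proposition 3.6 & not used\\
Suboptimality bounded by $r^2$ & not used & not used & Lemma \ref{le:gap}\\
Summation & weights and $\eta_k$ & two phases & weights\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}

\begin{itemize}
\item \textbf{One new inequality:} The suboptimality is at most a constant times $r^2$ on the whole initial level set (Lemma~\ref{le:gap}). The proof is one-variable calculus on the line through $x$ and $x^*$. This inequality replaces the cubic model and the virtual point (Table~\ref{tab:proofs}).
\item \textbf{Full strength:} We recover the bound of \citet{SGN} with its constants (Theorem~\ref{th:main}). No cited result is used in the proof.
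\item \textbf{Global linear rate:} Two more lines give linear convergence from the first iteration, under the same assumptions (Theorem~\ref{th:linear}).
\end{itemize}

The other ingredients are not new. The calculation behind Lemma~\ref{le:decrease} appears, for the cubic model, in \citet[Proposition~3.3]{Weak}. Our summation weights are a simplified form of those in \citet{SSCN} and \citet{SGN}. Bounding the curvature from below on the segment to the solution is the idea of \citet{KSJ}. Playing $r^3$ against $r^2$ goes back to \citet{NP}, where $r^2$ controls the gradient \emph{after} a full step. Our bound holds \emph{before} the step, so sketching does not affect it.

\subsection{Objective}

We study the problem
\[
\min_{x\in\R^d}f(x),
\]
where $f$ is convex and twice differentiable, with positive definite Hessian. Its minimizer is $x^*$, and $f^*\eqdef f(x^*)$.

\subsection{Affine-invariant geometry}

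The local norm at $x$, its dual norm and the Newton decrement are
\[
\|h\|_x\eqdef\langle\nabla^2f(x)h,h\rangle^{1/2},\qquad
\|g\|_x^*\eqdef\langle g,\nabla^2f(x)^{-1}g\rangle^{1/2},\qquad
\lambda(x)\eqdef\|\nabla f(x)\|_x^*.
\]
The initial level set and its diameter are
\[
\level\eqdef\{x: f(x)\le f(x^0)\},\qquad R\eqdef\sup_{x,y\in\level}\|x-y\|_x .
\]

\section{Algorithm}

From now on, we write $L\eqdef L_{\rm alg}$ and $M\eqdef L_{\rm semi}$. Thus $L>0$ and $0\le M\le L$.

\subsection{Stepsize and step length}

The stepsize of SGN is $\alpha_k=a(L\ell_k)$, where
\begin{equation}\label{eq:a}
a(t)\eqdef\frac{2}{1+\sqrt{1+2t}}\in(0,1]
\quad\text{decreases in $t\ge0$ and satisfies}\quad
\frac t2\,a(t)^2=1-a(t).
\end{equation}
For $t>0$ this equals $(-1+\sqrt{1+2t})/t$, the form used by \citet{SGN}. Without sketching, the step from $x$ would have local length
\[
r(x)\eqdef a\big(L\lambda(x)\big)\,\lambda(x).
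\]
The algorithm never computes this number. Multiplying the identity in \eqref{eq:a} at $t=L\lambda(x)$ by $\lambda(x)$ gives
\begin{equation}\label{eq:r}
\lambda(x)=r(x)+\frac L2\,r(x)^2 .
\end{equation}

\subsection{Geometry of sketches}

We keep the assumption of \citet{SGN}. The distribution $\mathcal D$ may depend on the current point $x$.

\begin{assumption}\label{as:sketch}
For some $\tau>0$ and every $x\in\level$, the matrix $\mathbf P_x\eqdef\s(\s^\top\nabla^2f(x)\s)^\dagger\s^\top\nabla^2f(x)$ satisfies
\[
\E_{\s\sim\mathcal D}[\mathbf P_x]=p\,\mathbf I,\qquad p\eqdef\frac\tau d .
\]
\end{assumption}

\subsection{Affine-invariant assumptions}

\begin{definition}[\citealp{AICN}]\label{def:semi}
The function $f$ is $M$-semi-strongly self-concordant if
\[
\big\|\big(\nabla^2f(y)-\nabla^2f(x)\big)h\big\|_x^*\le M\|y-x\|_x\|h\|_x\qquad\text{for all }x,y,h\in\R^d .
\]
\end{definition}

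Such a function has a continuous Hessian. Pairing the vector on the left with $h$ gives
\begin{equation}\label{eq:hess}
\|h\|_y^2\le\big(1+M\|y-x\|_x\big)\|h\|_x^2 .
\end{equation}
Taylor's formula and \eqref{eq:hess} then give
\begin{equation}\label{eq:taylor}
f(x+h)-f(x)-\langle\nabla f(x),h\rangle=\int_0^1(1-t)\|h\|_{x+th}^2\,dt\le\frac12\|h\|_x^2+\frac M6\|h\|_x^3 .
\end{equation}

\subsection{One step decrease}

The first lemma bounds the progress of a step from below in terms of $r$.

\begin{lemma}\label{le:decrease}
Let $f$ be $M$-semi-strongly self-concordant and let Assumption~\ref{as:sketch} hold. Then SGN never increases $f$, so all iterates lie in $\level$, and
\[
\E\big[f(x^k)-f(x^{k+1})\,\big|\,x^k\big]\ge p\left(\frac12\,r(x^k)^2+\frac L3\,r(x^k)^3\right).
\]
\end{lemma}

The second lemma bounds the suboptimality from above in terms of $r$. It does not involve the sketches.

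\begin{lemma}\label{le:gap}
Let $f$ be $M$-semi-strongly self-concordant and let $R<\infty$. Then every $x\in\level$ satisfies
\[
f(x)-f^*\le\frac{1+K}{2}\,r(x)^2,\qquad K\eqdef\Big(L+\frac M4\Big)R .
\]
\end{lemma}

\section{Main convergence results}

The two lemmas give \textbf{i)} the global $\okd$ rate and \textbf{ii)} a global linear rate. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Global convex $\okd$ convergence}

\begin{theorem}[{\citealp[Theorem~2]{SGN}}]\label{th:main}
Let $f$ be $L_{\rm semi}$-semi-strongly self-concordant, let $R<\infty$, and let Assumption~\ref{as:sketch} hold. Then for every $k\ge1$, the iterates of SGN satisfy
\[
\E\big[f(x^k)-f^*\big]\le\frac{4d^3\big(f(x^0)-f^*\big)}{\tau^3k^3}+\frac{9(L_{\rm alg}+L_{\rm semi})d^2R^3}{2\tau^2k^2}.
\]
If the parameter $L_{\rm alg}\ge L_{\rm semi}$ varies with the iteration or the sketch, the bound holds with $\max L_{\rm alg}$ in its place.
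\end{theorem}

The proof matches the two lemmas term by term. The quadratic part of the decrease pays for the part $r^2/2$ of the suboptimality. The cubic part pays for $Kr^2/2$, up to a constant.

\subsection{Global linear convergence}

\begin{theorem}\label{th:linear}
Under the assumptions of Theorem~\ref{th:main}, for every $k\ge0$,
\[
\E\big[f(x^k)-f^*\big]\le\left(1-\frac{\tau/d}{1+(L_{\rm alg}+L_{\rm semi}/4)R}\right)^k\big(f(x^0)-f^*\big).
\]
\end{theorem}

For comparison, the global linear rate in \citet[Theorem~4]{SGN} is stated under relative convexity and relative smoothness. It uses a different value of $L_{\rm alg}$, and it applies while the sketched gradient is large.

\subsection{Other sketch distributions}

Assumption~\ref{as:sketch} enters only through the inequality
\begin{equation}\label{eq:weak}
\E\big[\ell_k^2\,\big|\,x^k\big]\ge p\,\lambda(x^k)^2 .
\end{equation}
Both theorems therefore hold, with $p$ in place of $\tau/d$, for all sketches that satisfy \eqref{eq:weak} with some $p>0$. Conditions of this kind are used by \citet{RSN} and \citet{Weak}.

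For example, let $\s$ be a uniformly random coordinate vector. Since $R<\infty$, the set $\level$ is compact, so $\mu\mathbf I\preceq\nabla^2f\preceq\beta\mathbf I$ on $\level$ for some $\mu,\beta>0$. With $g=\nabla f(x^k)$,
\[
\E\big[\ell_k^2\,\big|\,x^k\big]=\frac1d\sum_{i=1}^d\frac{g_i^2}{[\nabla^2f(x^k)]_{ii}}\ge\frac{\langle g,g\rangle}{d\beta}\ge\frac{\mu}{d\beta}\,\lambda(x^k)^2 .
\]
Hence \eqref{eq:weak} holds with $p=\mu/(d\beta)$.

\appendix
\part*{Appendix}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{le:decrease}}

\begin{proof}
We drop the index $k$ and write $g=\nabla f(x)$. The pseudoinverse identity $\mathbf B^\dagger\mathbf B\mathbf B^\dagger=\mathbf B^\dagger$ gives $\|v\|_x^2=\langle g,v\rangle=\ell^2$. By Cauchy--Schwarz, $\ell\le\lambda$. Since $v=\mathbf P_x\nabla^2f(x)^{-1}g$, Assumption~\ref{as:sketch} gives $\E[\ell^2]=\langle g,\E[v]\rangle=p\lambda^2$.

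By \eqref{eq:taylor}, the bound $M\le L$, and the identity $\frac12L\ell\alpha^2=1-\alpha$ from \eqref{eq:a},
\begin{equation}\label{eq:dec}
f(x)-f(x-\alpha v)\ge\Big(\alpha-\frac{\alpha^2}2-\frac{L\ell\alpha^3}6\Big)\ell^2=\frac{\alpha(4-\alpha)}6\,\ell^2\ge0 .
\end{equation}
The factor $\alpha(4-\alpha)$ increases on $[0,1]$. Moreover, $\alpha=a(L\ell)\ge\bar\alpha\eqdef a(L\lambda)$, and $\bar\alpha$ does not depend on the sketch. As $r=\bar\alpha\lambda$, the expected decrease is at least
\[
\frac{\bar\alpha(4-\bar\alpha)}6\,p\lambda^2=p\,\frac{4\lambda r-r^2}6\stackrel{\eqref{eq:r}}=p\Big(\frac{r^2}2+\frac{Lr^3}3\Big).\qedhere
\]
\end{proof}

Suppose that a step uses a parameter $L'\in[M,L]$ instead of $L$, possibly depending on the sketch. Then \eqref{eq:dec} holds with $L'$, and still $\alpha=a(L'\ell)\ge\bar\alpha$. So for varying parameters, the lemma and everything below hold with $L=\max L_{\rm alg}$.

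\subsection{Proof of Lemma~\ref{le:gap}}

\begin{proof}
We may assume that $h\eqdef x^*-x\ne0$. Let $\varphi(t)\eqdef f(x+th)$, so that $\varphi''(t)=\|h\|_{x+th}^2$ and $\varphi'(1)=0$. Let $z$ minimize $\|h\|_z$ over the segment $[x,x^*]$, and put
\[
\rho\eqdef\|h\|_x,\qquad w\eqdef\|h\|_z .
\]
Then $0<w\le\rho\le R$, and $\varphi''\ge w^2$ on $[0,1]$.

\emph{The inequality.} Since $\|x-z\|_z\le w$, inequality \eqref{eq:hess} based at $z$ gives $\rho^2\le(1+Mw)w^2$. We expand $\varphi$ at $0$, use $-\varphi'(0)\le\lambda\rho$, and apply $r\rho\le\frac{w^2}2+\frac{r^2\rho^2}{2w^2}$:
\begin{equation}\label{eq:core}
f(x)-f^*\le\lambda\rho-\frac{w^2}2
\stackrel{\eqref{eq:r}}=\frac{Lr^2\rho}2+r\rho-\frac{w^2}2
\le\frac{r^2}2\Big(L\rho+\frac{\rho^2}{w^2}\Big)
\le\frac{r^2}2\,(1+L\rho+Mw).
\end{equation}

\emph{The constant.} It remains to show that $L\rho+Mw\le K$. If $\varphi(t)\le\varphi(0)$, then $x+th\in\level$, so $t\rho\le R$. Hence there is a largest such $t$, which we call $b$. It satisfies $1\le b\le R/\rho$ and $\varphi(b)=\varphi(0)$. For $t\in[1,b]$, convexity gives $x+th\in\level$, so $\varphi''(t)\le\|th\|_{x+th}^2\le R^2$. Expanding $\varphi$ at $1$ in both directions,
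\[
\frac{w^2}2\le\varphi(0)-\varphi(1)=\varphi(b)-\varphi(1)\le\frac{(b-1)^2R^2}2 .
\]
Thus $w^2\le w\rho\le R(b-1)\rho\le R(R-\rho)$. The AM--GM inequality gives $w\le\frac R4+(R-\rho)$. Since $M\le L$, we conclude that $L\rho+Mw\le LR+\frac{MR}4=K$.
\end{proof}

The second half of this proof affects only a numerical constant. Inequality \eqref{eq:core} alone gives the lemma with $K=(L+M)R$, and hence Theorem~\ref{th:main} with its second term at most four times larger.

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
Let $\Delta_k\eqdef f(x^k)-f^*$ and $\Phi_k\eqdef\big(4+(pk)^3\big)\Delta_k$. Fix $k\ge0$, and write $n=p(k+1)$ and $r=r(x^k)$. We have $n^3-(pk)^3\le3pn^2$, so Lemmas~\ref{le:decrease} and~\ref{le:gap} give
\begin{align*}
\E\big[\Phi_{k+1}\,\big|\,x^k\big]-\Phi_k
&=\big(n^3-(pk)^3\big)\Delta_k-(4+n^3)\,\E\big[\Delta_k-\Delta_{k+1}\,\big|\,x^k\big]\\
&\le p\left[3n^2\Big(\frac{r^2}2+\frac{Kr^2}2\Big)-(4+n^3)\Big(\frac{r^2}2+\frac{Lr^3}3\Big)\right]\\
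&\le p\left[\frac{3K}2(nr)^2-\frac L3(nr)^3\right]
\;\le\;\frac{9pK^3}{2L^2}.
\end{align*}
The second inequality uses $4+n^3-3n^2=(n+1)(n-2)^2\ge0$. The third holds because the last bracket is largest at $nr=3K/L$. Since $M\le L$,
\[
\frac{K^3}{L^2}=\Big(L+\frac{3M}4+\frac{3M^2}{16L}+\frac{M^3}{64L^2}\Big)R^3\le(L+M)R^3 .
\]
Taking expectations and summing over the first $k$ steps,
\[
(pk)^3\,\E[\Delta_k]\le\E[\Phi_k]\le4\Delta_0+\frac92\,pk\,(L+M)R^3 .
\]
Dividing by $(pk)^3=(\tau k/d)^3$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{th:linear}}

\begin{proof}
Dropping the cubic term in Lemma~\ref{le:decrease} and applying Lemma~\ref{le:gap} gives
\[
\E\big[\Delta_{k+1}\,\big|\,x^k\big]\le\Delta_k-\frac p2\,r(x^k)^2\le\Big(1-\frac p{1+K}\Big)\Delta_k .
\]
Take expectations and iterate.
\end{proof}

\end{document}
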